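# Choosing Between Two Treatments with Knapsacks: The Price of Non-Proportional Resource Arrival under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker (DM) chooses between two treatments after sampling $K$ information sources with a known Gaussian prior. Sampling uses $D$ resources, which arrive on a known schedule and cannot be overdrawn. We ask by what factor all supplies must be multiplied for one policy to match, at every date, the Bayes regret of the best policy designed for that date. Suppose that the ratio of any two cumulative supplies changes over time by at most a factor $\kappa$. For history-independent policies and $D\ge2$, the worst-case multiplier is within universal constants of $\min\{K,\kappa^{1/3},\Lambda/\log\Lambda\}$, where $\Lambda=D\log(e\kappa)$. When $K$ and $D$ are unrestricted, it is therefore of order $\kappa^{1/3}$. For adaptive policies, again with $K$ and $D$ unrestricted, it is of order $\kappa^{1/5}$. Adaptivity has no value in this model when the deadline is known, but it can save a polynomial factor when the deadline is unknown.

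## 1 Introduction

How much does an experimenter lose when her resources do not arrive together? A trial may be funded in full on its first day, while clinical sites and long-term measurements become available only later. Money spent on the best evidence available now is then unavailable for better evidence later. If a recommendation may be demanded at any date, the experimenter has to serve several incompatible designs at once.

Vemulapati (n.d.) studies best-arm identification with knapsacks for two treatments, and assumes that each resource arrives at a rate proportional to its capacity. That paper warns that history-independent sampling may cease to be optimal without this assumption. Its last appendix treats many sources under a Gaussian prior and raises the extension of that model to several resources. We determine how far optimality at every date can be carried into this extension.

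Our measure is the *price* of an instance. It is the least factor by which all supplies must be multiplied so that one policy does as well, at every date, as a DM who has the original supplies and knows her deadline. The *distortion* $\kappa$ of a schedule is the largest factor by which the ratio of two cumulative supplies changes. Proportional arrival is the case $\kappa=1$. A standard doubling argument bounds the price by $O(\kappa)$.

We find the exact worst-case order. With no restriction on the numbers of sources and resources, it is $\kappa^{1/3}$ for history-independent policies and $\kappa^{1/5}$ for adaptive ones. For history-independent policies we also find the joint dependence on $K$, $D$ and $\kappa$. For example, with two resources and any number of sources, the order is $\log\kappa/\log\log\kappa$ as $\kappa\to\infty$.

Thus no policy is within a universal constant of optimal at all dates for all schedules, and history-independence can itself cost a polynomial factor. These results concern Bayes regret under Gaussian priors, with budgets that hold almost surely. We make no claim about minimax regret.

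### 1.1 Outline

Section 2 reviews earlier work, and Section 3 defines the model. Sections 4 and 5 state the results for history-independent and adaptive policies and explain the two exponents. Appendix A proves the lower bounds, and Appendix B proves the matching upper bounds.

## 2 Related literature

**Best-arm identification with knapsacks.** Li and Cheung (2024, 2026) study misidentification probabilities under resource budgets that are given at the outset. Vemulapati (n.d.) extends the two-treatment minimax analysis of Adusumilli (2024) to heterogeneous costs and to proportionally arriving resources. We take the combination of Gaussian sources, knapsacks and arrival rates from that paper.

**Uniformly optimal information acquisition.** Liang et al. (2022), building on Greenshtein (1996) and Fudenberg et al. (2018), study our signal model with one resource. They give conditions under which one deterministic attention path minimizes posterior variance at all times, and show that such a path is optimal across decision problems. They also give examples in which no such path exists. Their comparison of experiments underlies our Lemma 1. We know of no earlier bounds on how the loss grows when the optimal allocations conflict. Our hard instances use a random-walk prior, a discrete version of the correlation structure in Callander (2011).

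**Incremental optimization.** Multiplying a budget to compensate for an unknown deadline is the criterion of Russell and Zilberstein (1991), whose doubling argument gives a constant for one resource. Lemma 3 is a version of that argument. Bernstein et al. (2017) and Disser et al. (2021) study nested solutions under a single growing cardinality or knapsack constraint. Our exponents come from the interaction of several supplies with the way Gaussian estimators can be pooled.

**Tracking a random walk.** Liu et al. (2012) track a random walk of length $n$ to constant relative accuracy with $\tilde O(\sqrt n)$ messages in expectation, by communicating more often near zero. Our adaptive policy uses the same idea. We need a version with a hard $O(\sqrt n)$ cap and a guarantee on expected welfare at every step, which we prove as Lemma 5.

## 3 Setup

### 3.1 Sources, resources and policies

There are $K$ sources with means $\mu\sim N(\mu^0,\Sigma)$, where $\Sigma$ is positive definite. The advantage of treatment 1 over treatment 0 is $\omega=\alpha^\top\mu$ for a known $\alpha\ne0$. Its prior mean $m_0$ is arbitrary. A source may be an arm, a subpopulation or a surrogate endpoint. Attention $\pi_k\ge0$ to source $k$ produces

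$$\mathrm dx_k=\pi_k\mu_k\,\mathrm dr+\sqrt{\pi_k}\,\mathrm dW_k,\qquad \mathrm dq_k=\pi_k\,\mathrm dr,$$

where the $W_k$ are independent Brownian motions. The clock $r$ only orders the observations. If time is scarce, it is one of the resources.

A unit of attention to source $k$ uses $\mathrm A_{dk}\ge0$ units of resource $d\in\{1,\dots,D\}$, and $\mathrm A$ has no zero column. There are finitely many dates $t=1,\dots,T$. The cumulative supplies $\rho(1)\le\dots\le\rho(T)$ are known vectors with positive entries. Vector inequalities are coordinatewise. The distortion of the schedule is

$$\max_{s,t,d,d'}\ \frac{\rho_d(t)/\rho_d(s)}{\rho_{d'}(t)/\rho_{d'}(s)}.$$

A *policy* consists of a nonanticipating, possibly randomized sampling rule, ordered stopping times that mark the $T$ dates, and recommendations $\delta_t\in\{0,1\}$ based on the data available at date $t$. Write $q(t)$ for cumulative attention at date $t$. The policy is *$\beta$-feasible* if

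$$\mathrm Aq(t)\le\beta\rho(t)\quad\text{almost surely, for every }t.$$

It is *history-independent*, or *fixed*, if every $q(t)$ is deterministic.

### 3.2 The price of an instance

Bayes regret at date $t$ is $\mathbb E\omega_+-\mathbb E[\omega\delta_t]$. We call $\mathbb E[\omega\delta_t]$ the *welfare*. The *benchmark* at date $t$ is the least regret attainable subject only to $\mathrm Aq(t)\le\rho(t)$.

Let $\beta_{\rm ad}$ be the infimum of those $\beta$ for which some $\beta$-feasible policy has regret at most the benchmark at every date. Define $\beta_{\rm fix}$ in the same way, using fixed policies.

The variance of $\omega$ explained by attention $q$ is

$$U(q)=\alpha^\top\Sigma\alpha-\alpha^\top(\Sigma^{-1}+\operatorname{diag}q)^{-1}\alpha .$$

It is continuous and nondecreasing. The posterior mean is the best linear predictor from the sample means, so

$$U(q)=\max_w\Big\{F(w)-\sum_k\frac{w_k^2}{q_k}\Big\},\qquad F(w)=2w^\top\Sigma\alpha-w^\top\Sigma w. \tag{1}$$

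Here $w_k=0$ is required when $q_k=0$, and that term is omitted. Let $q^t$ maximize $U$ subject to $\mathrm Aq\le\rho(t)$, and put $u_t=U(q^t)$. Then $0<u_1\le\dots\le u_T$.

We use a standard filtering fact (Liptser and Shiryaev 2001; Liang et al. 2022). Under any policy, the posterior covariance of $\mu$ is $(\Sigma^{-1}+\operatorname{diag}q)^{-1}$, and the posterior mean of $\omega$ is a continuous martingale with quadratic variation $U(q)$. By the Dambis–Dubins–Schwarz theorem,

$$\mathbb E[\omega\mid\text{data at date }t]=B\big(U(q(t))\big), \tag{2}$$

where $B$ is a Brownian motion started at $m_0$, in a filtration for which $U(q(t))$ is a stopping time. Define the strictly increasing function $\psi(s)=\mathbb E B(s)_+$.

**Lemma 1.** *The benchmark welfare at date $t$ is $\psi(u_t)$. A fixed policy with optimal recommendations meets it if and only if $U(q(t))\ge u_t$.*

*Proof.* The optimal recommendation follows the sign of (2), and its welfare is $\mathbb EB(U(q(t)))_+$. For a fixed policy this equals $\psi(U(q(t)))$. Under the benchmark constraint, $U(q(t))\le u_t$. Optional stopping for the submartingale $B_+$ then bounds welfare by $\psi(u_t)$, and $q^t$ attains this bound. ∎

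## 4 The price of non-proportional arrival – fixed policies

**General approach.** For the lower bound, we make a slightly better source affordable at each date, while one shared resource stays constant. The DM must either keep buying the current source or draw on the small amount of future evidence that she can already afford. For the upper bound, we show that these two actions suffice in every instance.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $K\ge1$, $D\ge2$ and $\kappa\ge1$, and put*

$$\Lambda=D\log(e\kappa),\qquad Q=\min\Big\{K,\ \kappa^{1/3},\ \frac{\Lambda}{\log\Lambda}\Big\}.$$

*Over all instances of Section 3 with at most $K$ sources, at most $D$ resources and distortion at most $\kappa$,*

$$cQ\le\sup\beta_{\rm fix}\le CQ.$$

*Proof sketch of Theorem 1.* Let $\mu_1,\dots,\mu_N$ be a Gaussian random walk, and let $\omega=\mu_N$. Source $t$ becomes affordable at date $t$, when one of its inputs becomes $\kappa$ times more plentiful. Earlier sources say nothing about the new step of the walk. Later sources can receive attention of order $\beta/\kappa$, which explains at most about $\beta N^2/\kappa$ additional units of variance. If that amount is small, the DM must buy a constant amount of every source, which requires $\beta\gtrsim N$. The two requirements balance at $N=\kappa^{1/3}$.

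For the upper bound, divide the dates into windows, starting a new one whenever every supply has doubled. In each window the DM first buys a fraction $M^{-2}$ of the optimal allocations for two suitably chosen dates. Lemma 4 shows that she then needs only $O(M)$ further purchases, however many dates the window contains. The total cost is $O(M+\kappa/M^2)$. Full proofs are in Appendices A.1 and B.2.

### 4.1 Discussion

Vemulapati (n.d., Appendix C) suggests sampling the source with the best ratio of variance reduction to shadow cost. Neither quantity depends on the observations, so rules of this kind are fixed policies, and the lower bound applies to them.

For estimating $\omega$ under squared loss, Theorem 1 covers adaptive policies as well. Their risk is $\operatorname{Var}\omega-\mathbb EU(q(t))$. The function $U$ is concave by (1), so the fixed policy $\mathbb Eq(t)$ is feasible and does at least as well.

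Some loss is unavoidable for fixed policies even with one resource and a diagonally dominant prior precision. Take

$$\Sigma^{-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\alpha=(1,3),\qquad\mathrm A=(1,\ 100).$$

Then $\nabla U$ is a positive multiple of $\big((q_2-1)^2,(3q_1+5)^2\big)$. By concavity, the unique optimal allocation is $(1,0)$ at budget 1 and $(0,1)$ at budget 100. No attention path passes through both. Theorem 4 of Vemulapati (n.d.), read as asserting that one path is optimal at every budget, therefore needs a further hypothesis when costs differ. We do not use that theorem.

## 5 The price of non-proportional arrival – adaptive policies

A DM who only has to choose a treatment can skip a purchase when it is unlikely to change her recommendation. With a known deadline she gains nothing by doing so (Lemma 1). With an unknown deadline, she keeps the resources for a later date at which the choice is close.

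**Theorem 2.** *There are universal constants $c,C>0$ such that, for every $\kappa\ge1$, over all instances of Section 3 with distortion at most $\kappa$ and any numbers of sources and resources,*

$$c\kappa^{1/5}\le\sup\beta_{\rm ad}\le C\kappa^{1/5}.$$

Applying this upper bound to the hard instances of Theorem 1 separates the two classes of policies.

**Corollary 1.** *For every $\kappa\ge1$ there is an instance with distortion at most $\kappa$ on which $\beta_{\rm fix}\ge c\kappa^{2/15}\beta_{\rm ad}$, where $c>0$ is universal.*

*Proof sketch of Theorem 2.* In the random-walk instance, source $t$ matters mainly when $\mu_{t-1}$ is near zero, which happens about $\sqrt N$ times. Unless $\beta N^2/\kappa$ is bounded away from zero, the DM must pay on a constant fraction of those occasions. Balancing $\beta=\sqrt N$ against $\beta N^2=\kappa$ gives $\beta=\kappa^{1/5}$.

For the upper bound, view each purchase as an inspection of the Brownian motion in (2). Lemma 5 reduces the $O(M)$ purchases of the fixed policy to $O(\sqrt M)$ on every sample path, while still meeting the benchmark. The cost becomes $O(\sqrt M+\kappa/M^2)$. Full proofs are in Appendices A.2 and B.3.

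### 5.1 Discussion

The two problems need different information. The fixed policy depends only on $\Sigma$, $\alpha$, $\mathrm A$ and the schedule. The adaptive policy also uses the prior mean and the fact that the decision is binary. By Section 4.1, its saving disappears under squared loss.

Both lower bounds use many sources. If the only sources are the two arms, the argument in Appendix B.2 gives $\beta_{\rm fix}\le2$ for every schedule.

## 6 Conclusion

For a choice between two treatments under Gaussian priors, with unrestricted numbers of sources and resources, the worst-case price of non-proportional arrival grows as the cube root of the distortion for fixed policies and as the fifth root for adaptive policies. We have not optimized the constants. The joint dependence of the adaptive price on $K$, $D$ and $\kappa$ remains open, as does the best constant under proportional arrival.

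## References

Adusumilli, Karun. 2024. "How to Sample and When to Stop Sampling: The Generalized Wald Problem and Minimax Policies." arXiv:2210.15841.

Bernstein, Aaron, Yann Disser, and Martin Groß. 2017. "General Bounds for Incremental Maximization." arXiv:1705.10253.

Callander, Steven. 2011. "Searching and Learning by Trial and Error." *American Economic Review* 101 (6): 2277–2308.

Disser, Yann, Max Klimm, Annette Lutz, and David Weckbecker. 2021. "Fractionally Subadditive Maximization under an Incremental Knapsack Constraint." arXiv:2106.14454.

Fudenberg, Drew, Philipp Strack, and Tomasz Strzalecki. 2018. "Speed, Accuracy, and the Optimal Timing of Choices." *American Economic Review* 108 (12): 3651–84.

Greenshtein, Eitan. 1996. "Comparison of Sequential Experiments." *Annals of Statistics* 24 (1): 436–48.

Li, Zitian, and Wang Chi Cheung. 2024. "Best Arm Identification with Resource Constraints." In *AISTATS*, PMLR 238:253–261.

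Li, Zitian, and Wang Chi Cheung. 2026. "Learning with a Budget: Identifying the Best Arm with Resource Constraints." arXiv:2602.24146.

Liang, Annie, Xiaosheng Mu, and Vasilis Syrgkanis. 2022. "Dynamically Aggregating Diverse Information." *Econometrica* 90 (1): 47–80.

Liptser, Robert S., and Albert N. Shiryaev. 2001. *Statistics of Random Processes II: Applications.* 2nd ed. Springer.

Liu, Zhenming, Božidar Radunović, and Milan Vojnović. 2012. "Continuous Distributed Counting for Non-monotonic Streams." In *Proceedings of ACM PODS.*

Russell, Stuart, and Shlomo Zilberstein. 1991. "Composing Real-Time Systems." In *Proceedings of IJCAI.*

Vemulapati, Abhijith. n.d. "Best-Arm Identification with Knapsacks: Minimax Policies." Preprint, University of Pennsylvania.

## A Proofs of the lower bounds

By Lemma 1, an instance with one source, one resource and one date has $\beta_{\rm fix}=\beta_{\rm ad}=1$. It therefore suffices to treat large $Q$ in Theorem 1 and large $\kappa$ in Theorem 2.

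A *staircase instance* with parameters $N\ge2$ and $g>1$ has $N$ sources and $N$ dates. Let $\xi_1,\dots,\xi_N$ be independent standard normal variables, and set

$$\mu_k=\xi_1+\dots+\xi_k,\qquad\omega=\mu_N,\qquad\mathrm A_{dk}=\rho_d(k)/2.$$

All supplies equal 1 at date 1, and the supply of resource 1 never changes. At each later date, exactly one other supply is multiplied by $g$.

Put $\mu_0=0$. Conditioning on $\mu_1,\dots,\mu_{t-1}$ leaves a Gaussian model with means $\mu_k-\mu_{t-1}$ for $k\ge t$ and target $\omega-\mu_{t-1}$. Let $U_t$ be its explained variance, with $U_{N+1}=0$.

**Lemma 2.** *In a staircase instance, $u_t>t-\frac12$ and $U\le t-1+U_t$. With $\eta=2\beta N^2/g$, every $\beta$-feasible policy almost surely satisfies*

$$\sum_tq_t(t)\le2\beta,\qquad U_t(q(t))\le\min\{q_t(t),1\}+\eta\quad\text{for all }t.$$

*Proof.* Two units of attention to source $t$ cost exactly $\rho(t)$. They explain variance $t^2/(t+\frac12)>t-\frac12$.

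Revealing further variables cannot increase posterior variance. Hence $U\le t-1+U_t$ and $U_t\le1+U_{t+1}$. In the conditional model, source $k$ has covariance $k-t+1$ with the target. Dropping the term $-w^\top\Sigma w$ in (1) and maximizing coordinatewise gives

$$U_t(q)\le\sum_{k\ge t}(k-t+1)^2q_k.$$

Applying this to both $U_t$ and $U_{t+1}$, we get

$$U_t(q)\le\min\{q_t,1\}+N^2\sum_{k>t}q_k.$$

The constraint on resource 1 gives $\sum_tq_t(t)\le\sum_kq_k(N)\le2\beta$. For $t<N$, let $d$ be the resource whose supply grows at date $t+1$. Then $\mathrm A_{dk}\ge g\rho_d(t)/2$ for all $k>t$, so $\sum_{k>t}q_k(t)\le2\beta/g$. ∎

### A.1 Lower bound in Theorem 1

Take $g=N^3$. If a fixed $\beta$-feasible policy meets every benchmark, Lemmas 1 and 2 give $q_t(t)+\eta>\frac12$ for all $t$. Summing over $t$,

$$N/2<2\beta+N\eta=4\beta.$$

Thus $\beta_{\rm fix}\ge N/8$.

Now assume $Q\ge48$, and let $N=\lfloor Q/24\rfloor$. Then $N\le K$, $g\le\kappa$ and $N\le\Lambda$. Assign the $N-1$ supply increases to resources $2,\dots,D$ cyclically. The distortion is at most $g^\ell$, where $\ell=\lceil(N-1)/(D-1)\rceil$.

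If $\ell=1$, this is at most $\kappa$. Otherwise $\ell\le4N/D$, and

$$\ell\log g\le\frac{12N\log\Lambda}{D}\le\frac{\Lambda}{2D}=\tfrac12\log(e\kappa)\le\log\kappa.$$

The instance is therefore admissible, and $\beta_{\rm fix}\ge Q/384$. ∎

### A.2 Lower bound in Theorem 2

Let $N=\lfloor\kappa^{2/5}\rfloor\ge2$ and $g=N^{5/2}$. Use $N$ resources, and increase each of resources $2,\dots,N$ once. The distortion is $g\le\kappa$. We show that no policy meets every benchmark when $\beta=\varepsilon\sqrt N$ and $\varepsilon=10^{-6}$. Note that $\eta=2\varepsilon$.

By Lemma 2, some $t\in\{2,\dots,N\}$ has

$$\mathbb Eq_t(t)\le\frac{2\beta}{N-1}\le\frac{4\varepsilon}{\sqrt t}.$$

Let $\mathcal G=\sigma(\mu_1,\dots,\mu_{t-1})$ and $Z=\mu_{t-1}$. The density of $Z$ is at most $1/\sqrt t$. Write $Z+Y$ for the conditional mean of $\omega$ given $\mathcal G$ and the data at date $t$.

Given $\mathcal G$, the policy is a randomized policy for the conditional model, because observations of earlier sources are independent of $\xi_t,\dots,\xi_N$. By (2), $Y$ is then a Brownian motion started at zero and stopped at $U_t(q(t))\le2$. Optional stopping and Lemma 2 give

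$$\mathbb E[Y\mid\mathcal G]=0,\qquad\mathbb E[Y^2\mid\mathcal G]\le\mathbb E[q_t(t)\mid\mathcal G]+2\varepsilon,\qquad\mathbb E[Y^4\mid\mathcal G]\le12.$$

Since $(Z+Y)_+\le Z_++Y1\{Z>0\}+(|Y|-|Z|)_+$, welfare at date $t$ is at most

$$\mathbb E(Z+Y)_+\le\psi(t-1)+\mathbb E(|Y|-|Z|)_+.$$

We split the last expectation. On $\{|Z|>20\}$, use $(|Y|-|Z|)_+\le Y^4/|Z|^3$. This part is at most

$$\frac{24}{\sqrt t}\int_{20}^\infty z^{-3}\,\mathrm dz=\frac{0.03}{\sqrt t}.$$

The event $\{|Z|\le20\}$ has probability at most $40/\sqrt t$, and $\mathbb E[Y^2;|Z|\le20]\le84\varepsilon/\sqrt t$. By Cauchy–Schwarz, its contribution is at most $\sqrt{3360\varepsilon/t}<0.06/\sqrt t$.

Welfare is thus below $\psi(t-1)+0.09/\sqrt t$. Here $\psi(s)=\sqrt{s/(2\pi)}$, so the benchmark welfare satisfies

$$\psi(u_t)>\psi(t-\tfrac12)\ge\psi(t-1)+\frac1{4\sqrt{2\pi t}}>\psi(t-1)+\frac{0.09}{\sqrt t}.$$

Hence $\beta_{\rm ad}\ge\varepsilon\sqrt N\ge c\kappa^{1/5}$. ∎

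## B Proofs of the upper bounds

Fix an instance with distortion at most $\kappa$.

### B.1 Windows and advance purchases

Partition the dates into consecutive *windows*, starting at date 1. If a window starts at $s$, the next starts at the first $t$ with $\rho(t)\ge2\rho(s)$. At any date in a window, some supply has not doubled since the window began. The distortion bound therefore gives

$$\rho(t')\le2\kappa\rho(t)\quad\text{for all }t,t'\text{ in the same window}. \tag{3}$$

A *plan of cost $\beta$* for a window is a nondecreasing, possibly random sequence of attention vectors $\bar q(t)$, indexed by the dates of that window, such that $\mathrm A\bar q(t)\le\beta\rho(t)$.

**Lemma 3.** *Suppose that every window has a plan of cost $\beta$. If $q(t)$ is always at most $\bar q(t)$ plus the final values of the plans of earlier windows, then the policy is $3\beta$-feasible.*

*Proof.* The last supply vector of the $i$th window before the current one is at most $2^{1-i}\rho(t)$. These vectors sum to at most $2\rho(t)$. ∎

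Let $w^t$ attain (1) at $q^t$, and write

$$f_t=F(w^t),\qquad n_t=\sum_k(w^t_k)^2/q^t_k.$$

Then $u_t=f_t-n_t$, and $n_t>0$ because $u_t>0$. For $\lambda>0$ and $p\in[0,1]$,

$$U(\lambda q^s)\ge f_s-n_s/\lambda, \tag{4}$$

$$U(q^t+\lambda q^s)\ge u_t+p(f_s-u_t)-p^2n_s/\lambda. \tag{5}$$

For (4), use $w^s$ in (1). For (5), use $(1-p)w^t+pw^s$. Concavity of $F$ and the inequality $(a+b)^2/(x+y)\le a^2/x+b^2/y$ give the lower bound

$$(1-p)f_t+pf_s-(1-p)^2n_t-p^2n_s/\lambda.$$

This implies (5), since $(1-p)^2\le1-p$.

The next lemma shows that two small advance purchases guarantee progress from every later purchase.

**Lemma 4.** *Fix a window and $M\in\{1,2,4,\dots\}$. There are dates $s_1,s_2$ in the window and finitely many closed intervals $J$, called bands, each with a number $h_J>0$, such that the following hold for $z=(q^{s_1}+q^{s_2})/M^2$.*

1. *Each $N_J=|J|/h_J$ is an integer power of two, and $\sum_JN_J\le96M$ and $\sum_J\sqrt{N_J}\le36\sqrt M$.*
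2. *Every date $t$ in the window either has $U(z)\ge u_t$, or can be assigned to a band $J$ with $u_t\in J$ and $U(z+2q^t)\ge u_t+h_J$.*

*Proof.* With maxima taken over the window, define

$$u_*=\max_t(f_t-Mn_t),\qquad X=\max_t\frac{(f_t-u_*)_+^2}{Mn_t}.$$

Let $s_1$ and $s_2$ attain these two maxima, and put $y=f_{s_2}-u_*$. Since $f_{s_1}-u_*=Mn_{s_1}$ and $y\le Mn_{s_2}$,

$$0<Mn_{s_1}\le X\le y,\qquad Mn_{s_2}=y^2/X.$$

By (4), $U(z)\ge f_{s_1}-M^2n_{s_1}\ge u_*-MX$. It remains to treat dates for which $x=u_t-u_*$ is at least $-MX$. We claim that for these dates $x\le MX$ and

$$U(z+2q^t)-u_t\ge\frac{\max\{X,|x|\}^2}{16MX}. \tag{6}$$

*Case 1: $-MX\le x\le-X$.* Here $f_{s_1}-u_t\ge|x|$. Apply (5) with $s=s_1$, $\lambda=M^{-2}$ and $p=|x|/(2MX)$. The gain is at least

$$p|x|-p^2MX=\frac{x^2}{4MX}.$$

*Case 2: $-X\le x\le X/2$.* Here $f_{s_2}-u_t=y-x\ge y/2$. Apply (5) with $s=s_2$, $\lambda=M^{-2}$ and $p=X/(4My)$. The gain is at least

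$$\frac{py}2-\frac{p^2My^2}X=\frac X{16M}.$$

*Case 3: $x\ge X/2$.* By the definition of $X$,

$$MXn_t\ge(x+n_t)^2\ge\max\{x^2,4xn_t\}.$$

Hence $x\le MX/4$. By (4) with $s=t$ and $\lambda=2$, the gain is at least $n_t/2\ge x^2/(2MX)$. This proves the claim.

Take as bands $[u_*-X,u_*]$, $[u_*,u_*+X]$, and the intervals $u_*\pm[2^iX,2^{i+1}X]$ for $0\le i<\log_2M$. They cover $[u_*-MX,u_*+MX]$. For a band of length $2^iX$, set $h_J=4^iX/(16M)$. Property 2 follows from (6). Since $N_J=16M/2^i$, summing the geometric series gives property 1. ∎

By (3), at every date of the window,

$$\mathrm Az\le4\kappa M^{-2}\rho(t). \tag{7}$$

### B.2 Upper bound in Theorem 1

By Lemma 1, it suffices to ensure $U(q(t))\ge u_t$ for all $t$. We give one policy for each term of $Q$.

**The bound $K$.** Put $q_k(t)=\max_{s\le t}q^s_k$. Then $q(t)\ge q^t$. Each source alone uses at most $\rho(t)$, so the policy is $K$-feasible.

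For the other two bounds, we construct in each window a deterministic plan with $U(\bar q(t))\ge u_t$, and add the plans as in Lemma 3.

**The bound $\kappa^{1/3}$.** Start the plan at the vector $z$ of Lemma 4. At date $t$, add $2q^t$ if the plan so far explains less than $u_t$. Every such date is assigned to a band. Two such dates $s<t$ in the same band satisfy $u_t>u_s+h_J$, so band $J$ contributes at most $N_J$ additions.

Each addition uses at most twice the supply at its own date. By (7), the plan has cost $192M+4\kappa/M^2$. Choose $M\in[\kappa^{1/3},2\kappa^{1/3})$.

**The bound $\Lambda/\log\Lambda$.** Divide the window into consecutive epochs. An epoch starting at $s$ continues as long as $\rho(t)\le\sqrt\Lambda\,\rho(s)$. At its first date, add the optimal allocation for its last date.

From the start of one epoch to the start of the next, $\prod_d\rho_d$ grows by a factor greater than $\sqrt\Lambda$. By (3), it grows by at most $(2\kappa)^D\le e^\Lambda$ within the window. Hence at most $2\Lambda/\log\Lambda$ epochs precede the current one.

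At date $t$, each earlier epoch has used at most $\rho(t)$, and the current epoch at most $\sqrt\Lambda\,\rho(t)$. The plan has cost $2\Lambda/\log\Lambda+\sqrt\Lambda\le3\Lambda/\log\Lambda$. ∎

### B.3 Upper bound in Theorem 2

**Lemma 5.** *Let $B$ be a Brownian motion started at $m_0$. Let $v_j=v_0+j\Delta$ for $0\le j<n$, where $v_0\ge0$, $\Delta>0$ and $n\ge2$ is a power of two. There is a rule that visits these indices in order, decides from previously inspected values whether to inspect $B(v_j)$, and has the following properties.*

1. *It inspects index 0, and on every path it makes at most $C_0\sqrt n$ inspections, where $C_0$ is universal.*
2. *For each $1\le j<n$, the last inspected index $j^-\le j$ satisfies $\mathbb EB(v_{j^-})_+\ge\psi(v_{j-1})$.*

*Proof.* By Brownian scaling, take $\Delta=1$.

**The rule.** For $1\le i\le\log_2n$, divide the indices into consecutive blocks of size $b=2^i$, numbered $l=0,1,\dots$. Block $l$ starts at time $y_l=v_0+lb$. The blocks of all sizes form a binary tree. For blocks of size $2^i$, set

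$$\theta=4\sqrt{ib},\qquad G_i=\big\lceil80\sqrt{in/b}\,\big\rceil,\qquad H_i=14+(2i+2)G_i.$$

For $l\ge1$, put $\nu_l=|m_0|/y_l$, and call block $l$ *near* if $|B(y_l)|\le\theta+\nu_lb$.

Block 0 of each size is always *split*. Any other block is split exactly when its parent is split, it is near, and fewer than $H_i$ earlier blocks of its size, other than block 0, have been split. The rule inspects index 0 and the first index of the second half of every split block.

If the parent of a block is split, the block's first index is inspected. Thus every splitting decision uses only values already inspected. The number of inspections is at most

$$1+\sum_i(1+H_i)\le C\sqrt n\sum_{i\ge1}i^{3/2}2^{-i/2}.$$

This proves property 1.

**Blocks that contain a zero.** Fix a block $L\ge1$ of size $b=2^i$ and a time $s\in(y_L,y_L+b)$. Let $E$ be the event that its parent is split but it is not. This event depends only on the path up to $y_L$. We show that

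$$\mathbb P(E\mid B(s)=0)\le\tfrac12\,4^{-i}. \tag{8}$$

All probabilities in this step refer to the Brownian bridge from $m_0$ at time 0 to zero at time $s$. For $1\le l\le L$, the variable $B(y_l)$ is normal with variance $\sigma_l^2=y_l(s-y_l)/s$, and its mean has absolute value $\nu_l\sigma_l^2$.

First, $\sigma_L^2\le b$. Hence block $L$ fails to be near with probability at most $2e^{-\theta^2/(2b)}=2e^{-8i}$.

Second, for $1\le l<L$, put $d_l=\min\{l,L-l\}$, so that $\sigma_l^2\ge bd_l/2$. At most 14 of these blocks have $d_l<8$. Suppose that $d_l\ge8$ and $\nu_lb\ge\theta$. If block $l$ is near, then $|B(y_l)|\le2\nu_lb\le\nu_l\sigma_l^2/2$. This has probability at most

$$e^{-\nu_l^2\sigma_l^2/8}\le e^{-id_l}.$$

The probability that any such block is near is therefore at most $2\sum_{d\ge8}e^{-id}\le4e^{-8i}$.

Third, every remaining near block with $1\le l<L$ has $|B(y_l)|\le2\theta$. Call an index $l\in\{1,\dots,L-1\}$ with this property *small*. Given the path up to $y_l$, where $0\le l<L$, the value $B(y_{l'})$ for $l<l'<L$ is normal with variance at least $\frac b2\min\{l'-l,L-l'\}$. The conditional expected number of later small indices is therefore at most

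$$2\sum_{d=1}^{n/b}\frac{4\theta}{\sqrt{\pi bd}}\le40\sqrt{in/b}\le G_i/2.$$

By Markov's inequality, the conditional probability of at least $G_i$ later small indices is at most $1/2$. Apply this at $l=0$ and again after each group of $G_i$ small indices. The probability of at least $(2i+2)G_i$ small indices is then at most $2^{-2i-2}$.

Outside these three exceptional events, block $L$ is near and fewer than $H_i$ of blocks $1,\dots,L-1$ are near, so $E$ does not occur. Since $6e^{-8i}+2^{-2i-2}\le\frac12 4^{-i}$, this proves (8).

**The loss in welfare.** Let $\varphi_s$ be the $N(0,s)$ density. For $s>y$, the derivative of $\mathbb E[B(s)_+\mid B(y)]$ in $s$ is $\frac12\varphi_{s-y}(B(y))$. Also $\psi'(s)=\frac12\varphi_s(m_0)$. Consequently, for any event $E$ determined by the path up to $y\le v_j$,

$$\mathbb E\big[B(v_j)_+-B(y)_+;E\big]=\int_y^{v_j}\psi'(s)\,\mathbb P(E\mid B(s)=0)\,\mathrm ds. \tag{9}$$

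Fix $j\ge1$. If every block containing $j$ is split, then $j^-=j$. Otherwise $j^-$ is the first index of the largest unsplit block containing $j$. Let $E_i$ be the event that this block has size $2^i$. If $E_i$ is possible, the block has number $L\ge1$, and (8) applies to $E_i$. Its starting time $y$ satisfies $v_j-y<2^i\le y$.

The function $\sqrt s\,\psi'(s)$ is nondecreasing, so $\psi'(s)\le\sqrt2\,\psi'(s')$ whenever $s\le s'\le2s$. Comparing each unit interval of $[y,v_j]$ with the last one gives

$$\int_y^{v_j}\psi'(s)\,\mathrm ds\le\sqrt2\cdot2^i\big(\psi(v_j)-\psi(v_{j-1})\big).$$

Summing (9) over the disjoint events $E_i$,

$$\psi(v_j)-\mathbb EB(v_{j^-})_+\le\sum_{i\ge1}\frac{2^{-i}}{\sqrt2}\big(\psi(v_j)-\psi(v_{j-1})\big)\le\psi(v_j)-\psi(v_{j-1}).$$

This proves property 2. ∎

We now construct the adaptive policy.

**Grids.** Apply Lemma 4 in each window. Assign each date with $U(z)<u_t$ to one band. For each band $J$ that receives a date, take a grid as in Lemma 5 with $\Delta=h_J/2$, $n=4N_J$, and $v_0$ equal to the least $u_t$ among its dates. For those dates, put

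$$j(t)=\lceil(u_t-v_0)/\Delta\rceil+1.$$

This index is nondecreasing in $t$, lies between 1 and $2N_J+1<n$, and satisfies

$$u_t\le v_{j(t)-1},\qquad v_{j(t)}\le u_t+h_J\le U(z+2q^t). \tag{10}$$

Let $\mathcal L$ be the finite deterministic set of *levels* consisting of zero, all the $u_t$, and the points of each grid up to its largest index $j(t)$. Every level is below $\operatorname{Var}\omega$.

**Inspections.** To inspect a level $v$ using a target allocation $\tilde q$ with $U(\tilde q)\ge v$, the DM proceeds as follows. If her current attention $q$ has $U(q)<v$, she moves it linearly toward the coordinatewise maximum of $q$ and $\tilde q$, and stops when $U$ reaches $v$. Whenever $U$ first reaches a level $v'\in\mathcal L$, she records her posterior mean as $B(v')$. If $U(q)\ge v$, the value $B(v)$ is already on record.

The observations between consecutive levels form a Gaussian experiment chosen from earlier data. Given those data, the change in the posterior mean is centered normal, with variance equal to the gap between the levels. For the analysis, continue the experiment after date $T$ through any remaining levels. Then $(B(v))_{v\in\mathcal L}$ has the law of a Brownian motion started at $m_0$, and

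$$\mathbb E[\omega\mid B(v'),\ v'\in\mathcal L,\ v'\le v]=B(v). \tag{11}$$

**Welfare.** At a date with $U(z)\ge u_t$, the DM inspects level $u_t$ using target $z$ and follows the sign of $B(u_t)$. By (11), her welfare is $\psi(u_t)$.

At a date assigned to a band, she advances that band's rule from Lemma 5 through index $j=j(t)$, using target $z+2q^t$. This is possible by (10). She then follows the sign of $B(v_{j^-})$. Each event $\{j^-=i\}$ is determined by inspected values at levels up to $v_i$. By (11), Lemma 5 and (10), her welfare is

$$\mathbb EB(v_{j^-})_+\ge\psi(v_{j-1})\ge\psi(u_t).$$

Thus every benchmark is met.

**Feasibility.** In each window, let $\bar q(t)$ be $z$ plus the sum of $2q^s$ over those dates $s\le t$ of the window at which a band's rule made an inspection. On every path, the number of such dates is at most

$$\sum_JC_0\sqrt{4N_J}\le72C_0\sqrt M.$$

By (7), this plan has cost $144C_0\sqrt M+4\kappa/M^2$. Actual attention never exceeds the coordinatewise maximum of the targets used so far, so Lemma 3 applies. Choosing $M\in[\kappa^{2/5},2\kappa^{2/5})$ gives

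$$\beta_{\rm ad}\le3\big(144C_0\sqrt M+4\kappa/M^2\big)\le C\kappa^{1/5}.\qquad∎$$
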